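# An averaged generalized proximal iteration for variational inequalities: weaker hypotheses and the critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_f(Jx_n-Ax_n)$ for generalized variational inequalities in smooth and uniformly convex Banach spaces. Guan proved subsequential convergence under compactness and under conditions that force the origin to be a solution. We extend his theorem to operators satisfying a comparison inequality with a monotone Lipschitz operator. A strict form of this inequality gives norm convergence of the whole sequence without compactness. We then determine the regularity needed when $A-J$ is itself monotone. In a $q$-uniformly convex space, with vanishing nonsummable steps, the sequence converges in norm for every $f$ if $A-J$ is Hölder continuous with exponent greater than $(q-1)/(q+1)$. At this exponent convergence can fail in $\ell_q$, even on a compact domain. For strongly monotone operators in Hilbert spaces the critical exponent is $1/3$.

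**MSC:** 47J20; 47J25; 47H05; 46B20; 49J40

**Keywords:** Banach space; generalized proximity operator; variational inequality; gap function; Hölder continuity

## 1 Introduction

Let $X$ be a real smooth and uniformly convex Banach space with duality mapping $J$, and let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The generalized proximity operator of $f$ is
$$\pi_f(x^*)=\arg\min_{y\in X}\Big\{f(y)+\tfrac12\|y\|^2-\langle x^*,y\rangle\Big\},\qquad x^*\in X^*.$$
In a Hilbert space this is Moreau's operator $\operatorname{prox}_f$. For an indicator function it is the generalized projection of Alber [1].

Given $A:X\to X^*$, consider the problem of finding $p\in\operatorname{dom}f$ such that
$$\langle Ap,y-p\rangle+f(y)-f(p)\ge0,\qquad\forall y\in\operatorname{dom}f.\tag{1.1}$$
Its solutions are the fixed points of $Tx=\pi_f(Jx-Ax)$, which suggests the scheme
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad x_0\in\operatorname{dom}f,\quad 0\le\alpha_n\le1.\tag{1.2}$$

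Following work of Li [2] and of Wu and Huang [3], Guan [4, Proposition 3.4] proved that a subsequence of (1.2) converges to a solution. He assumed that $\operatorname{dom}f$ is boundedly compact, that $A$ is norm-to-weak continuous, that $\sum\alpha_n(1-\alpha_n)=\infty$, and that
$$f\ge0=f(0),\qquad \|Jx-Ax\|\le\|x\|\quad\forall x\in\operatorname{dom}f.\tag{1.3}$$
Condition (1.3) gives $A0=0$, so it only admits problems that are solved by the origin. In the related results [5, 6], compactness is required of the operator instead of the domain.

A second line of work treats monotone operators through gap functions. Fukushima [7] showed in $\mathbb R^d$ that $Tx-x$ is a descent direction for a regularized gap function when $A$ is $C^1$ with positive definite Jacobian. See [8] for a more general framework and [9] for locally Lipschitz operators. Chen and Mazumdar [10] obtained last-iterate rates for averaged regularized best responses. Recently, Hough [11] and Harks [12] treated the unregularized (Frank–Wolfe) iteration for $C^1$ and Lipschitz monotone operators. All these analyses use at least local Lipschitz continuity. Hölder operators can be handled by changing the method, for instance by extragradient steps with a small proximal parameter [13]. We know of no result that determines the regularity needed by (1.2) itself.

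We prove three results on the unmodified scheme (1.2).

* **Theorem 3.1 contains Guan's theorem.** It replaces (1.3) by a comparison with a monotone Lipschitz operator $B$, and (1.3) implies the case $B=0$. The operator $A$ need not be monotone, and the origin need not be a solution. A strict comparison gives norm convergence without compactness.
* **Theorem 3.2 removes both (1.3) and compactness for monotone $A-J$, far below Lipschitz regularity.** If $X$ is $q$-uniformly convex, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, any Hölder exponent $\nu>(q-1)/(q+1)$ suffices. In Hilbert spaces it is enough that $A$ be strongly monotone and $\nu>1/3$. Rates hold for regular steps.
* **Theorem 3.3 shows optimality in $\ell_q$, $q\ge2$.** Neither the threshold $(q-1)/(q+1)$ nor our error exponent for constant steps can be improved.

The usual one-step estimate of the gap function requires $\nu>(q-1)/q$. To pass below that value we estimate the gap over blocks of steps whose length depends on the orbit.

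## 2 Preliminaries

Throughout, $X$, $f$ and $T$ are as above, and $x_n\to x$ means norm convergence. Put $h=\frac12\|\cdot\|^2$, $F=f+h$, and
$$D(y,x)=h(y)-h(x)-\langle Jx,y-x\rangle,$$
$$\Omega_\alpha(x,y)=(1-\alpha)h(x)+\alpha h(y)-h\big((1-\alpha)x+\alpha y\big).$$
Then
$$D(y,x)\ge\tfrac12(\|x\|-\|y\|)^2,\qquad 2\Omega_{1/2}(x,y)\ge\tfrac14(\|x\|-\|y\|)^2.\tag{2.1}$$
We have $y=\pi_f(x^*)$ if and only if $x^*-Jy\in\partial f(y)$. In that case
$$F(z)-\langle x^*,z\rangle\ge F(y)-\langle x^*,y\rangle+D(z,y),\qquad\forall z\in X.\tag{2.2}$$
If also $z=\pi_f(z^*)$, adding two such inequalities gives
$$D(y,z)+D(z,y)=\langle Jy-Jz,y-z\rangle\le\|x^*-z^*\|\,\|y-z\|.\tag{2.3}$$

The space $X$ is *$q$-uniformly convex*, $q\ge2$, if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. Hilbert spaces have $q=2$, and $L^s$, $1<s<\infty$, has $q=\max\{2,s\}$. A set is *boundedly compact* if it meets each closed ball in a compact set.

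**Lemma 2.1** ([14]) *For each ball of $X$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that $\Omega_\alpha(x,y)\ge\alpha(1-\alpha)g(\|x-y\|)$ for all $x,y$ in the ball and $\alpha\in[0,1]$.*

Dividing by $\alpha$ and letting $\alpha\to0$ gives $D(y,x)\ge g(\|x-y\|)$.

**Lemma 2.2** ([15]) *If $X$ is $q$-uniformly convex, there is $c>0$ such that $\langle Jx-Jy,x-y\rangle\ge c\|x-y\|^q$ on the unit ball.*

By integration and homogeneity, $D(y,x)\ge c_R\|x-y\|^q$ whenever $\|x\|,\|y\|\le R$.

**Lemma 2.3** ([4, Proposition 3.1(iv)]) *If $\operatorname{dom}f$ is boundedly compact, then $\pi_f$ maps weakly convergent sequences to norm convergent ones, with the corresponding limit. Hence $T$ is continuous if $A$ is norm-to-weak continuous.*

## 3 Main results

For a continuous operator $B:X\to X^*$ and $x,y\in\operatorname{dom}f$, define
$$Ux=\pi_f(-Bx),\qquad \Delta(x,y)=F(y)-F(Ux)+\langle Bx,y-Ux\rangle,$$
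$$G(x)=\Delta(x,x)=\sup_{z}\{F(x)-F(z)+\langle Bx,x-z\rangle\}.$$
This is a regularized gap function of the type used in [7, 8, 10]. By (2.2),
$$\Delta(x,y)\ge D(y,Ux)\ge0.\tag{3.1}$$
Thus $G(x)=0$ exactly when $Ux=x$. If $B=A-J$, then $U=T$. We shall use the following condition:

**(M)** $B+(1-\mu)J$ is monotone, where either $\mu=1$, or $X$ is a Hilbert space and $0<\mu\le1$.

**Proposition 3.1**

(i) *If $x,y\in\operatorname{dom}f$, $\alpha\in[0,1]$ and $x^+=(1-\alpha)x+\alpha y$, then*
$$\begin{aligned}G(x^+)\le{}&(1-\alpha)G(x)+\alpha\Delta(x,y)-\Omega_\alpha(x,y)\\&-(1-\alpha)\langle Bx^+-Bx,y-x\rangle+\langle Bx^+-Bx,y-Ux^+\rangle.\end{aligned}\tag{3.2}$$

(ii) *Under* (M), *there is $C_0\ge1$ such that $\|x\|^2+\|y\|^2\le C_0(1+G(x))$ whenever $\Delta(x,y)\le G(x)$. This applies in particular to $y=Ux$.*

(iii) *Under* (M), *if $G(z_n)\to0$, then $G$ has a unique zero $p$ and $z_n\to p$. If $X$ is also $q$-uniformly convex, then $\|x-p\|^q\le CG(x)$ for $\|x\|,\|p\|\le R$, where $C$ depends only on $X,\mu,R$.*

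*Proof* (i) We have
$$G(x^+)=\Delta(x,x^+)-\Delta(x,Ux^+)+\langle Bx^+-Bx,x^+-Ux^+\rangle.$$
Convexity of $f$ gives $\Delta(x,x^+)\le(1-\alpha)G(x)+\alpha\Delta(x,y)-\Omega_\alpha(x,y)$. Now use (3.1) and $x^+=y-(1-\alpha)(y-x)$.

(ii) Let $t=\mu/2$. Test the suprema defining $G(x)$ and $G(x')$ at $x+t(x'-x)$ and $x'+t(x-x')$, respectively. This gives
$$G(x)+G(x')\ge\Omega_t(x,x')+\Omega_t(x',x)+t\langle Bx-Bx',x-x'\rangle\ge2\mu^2\Omega_{1/2}(x,x').\tag{3.3}$$
For $\mu=1$ the last step is monotonicity. In a Hilbert space the middle expression is at least $t(\mu-t)\|x-x'\|^2$, which equals the right side.

Fix $x'$. Then (2.1) and (3.3) give the bound for $\|x\|$. By (2.1) and (3.1), both $\|x\|$ and $\|y\|$ are within $\sqrt{2G(x)}$ of $\|Ux\|$, which gives the bound for $\|y\|$.

(iii) The sequence is bounded by (ii), and it is Cauchy by (3.3) and Lemma 2.1. Let $p$ be its limit. Taking the lower limit in
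$$F(z_n)-F(z)+\langle Bz_n,z_n-z\rangle\le G(z_n)$$
shows that $p\in\operatorname{dom}f$ and $G(p)=0$. Uniqueness follows from (3.3). Finally, $2\Omega_{1/2}(x,p)=D(x,w)+D(p,w)$ for $w=(x+p)/2$, so (3.3) and Lemma 2.2 give the last assertion. □

We first extend Guan's theorem.

**Theorem 3.1** *Suppose that there are a monotone $L$-Lipschitz operator $B:X\to X^*$, $L\ge0$, and $\kappa\in[0,1]$ such that*
$$\Delta(x,Tx)+L\|Tx-x\|\,\|Tx-Ux\|\le(1-\kappa)G(x),\qquad\forall x\in\operatorname{dom}f.\tag{3.4}$$
*Let $\{x_n\}$ be given by* (1.2), *with $\sum\alpha_n(1-\alpha_n)=\infty$ and $L\alpha_n\to0$.*

(a) *Let $\operatorname{dom}f$ be boundedly compact and $A$ norm-to-weak continuous. If $L=0$ or $\operatorname{dom}f$ is bounded, then a subsequence converges to a solution of* (1.1). *If $L=0$ and $\limsup\alpha_n<1$, then the distance from $x_n$ to the solution set tends to zero.*

(b) *If $\kappa>0$, then* (1.1) *has a unique solution $p$ and $x_n\to p$. Neither compactness nor continuity of $A$ is needed.*

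*Proof* Write $G_n=G(x_n)$, $d_n=Tx_n-x_n$ and $z_n=Ux_n$. By (3.2), monotonicity and (3.4),
$$G_{n+1}\le(1-\kappa\alpha_n)G_n-\Omega_{\alpha_n}(x_n,Tx_n)+L\alpha_n\|d_n\|\,\|z_{n+1}-z_n\|.\tag{3.5}$$
Put $R_n=1$ if $\operatorname{dom}f$ is bounded, and $R_n=(1+G_n)^{1/2}$ otherwise. By Proposition 3.1(ii), the vectors $x_n$, $Tx_n$ and $z_n$ are $O(R_n)$. By (2.3),
$$D(z_n,z_{n+1})\le CL\alpha_nR_n\|z_{n+1}-z_n\|.$$
Together with (2.1), this shows first that $z_{n+1}=O(R_n)$, and then that $D(z_n/R_n,z_{n+1}/R_n)\to0$. Lemma 2.1 yields $\|z_{n+1}-z_n\|=o(R_n)$. So the last term of (3.5) is at most $\varepsilon_n\alpha_nR_n^2$, where $\varepsilon_n\to0$.

(a) If $L=0$, then $G_n$ is nonincreasing. Hence $\{x_n\}$ and $\{Tx_n\}$ are bounded in both cases. If $L>0$, then $\alpha_n\to0$ and $R_n=1$. In both cases, therefore,
$$G_{n+1}\le G_n-\alpha_n(1-\alpha_n)\big(g(\|d_n\|)-o(1)\big),$$
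and the term $o(1)$ is absent when $L=0$. Thus $\liminf\|d_n\|=0$. Bounded compactness and Lemma 2.3 give a subsequence converging to a fixed point of $T$.

Now let $L=0$ and $\limsup\alpha_n<1$, so that $\sum\alpha_ng(\|d_n\|)<\infty$. Suppose that a cluster point $z$ has $Tz\ne z$. For some $\varepsilon>0$, $\|Tx-x\|$ lies between two positive constants when $\|x-z\|\le2\varepsilon$. Hence $\sum\alpha_n$ and $\sum\|x_{n+1}-x_n\|$, taken over those $n$ with $\|x_n-z\|\le2\varepsilon$, are finite.

After a sufficiently late visit within distance $\varepsilon$ of $z$, the sequence then stays within distance $2\varepsilon$ forever. This contradicts $\sum\alpha_n=\infty$. So all cluster points are solutions, and compactness gives the assertion.

(b) We have $G_{n+1}\le(1-(\kappa-\varepsilon_n)\alpha_n)G_n+\varepsilon_n\alpha_n$ and $\sum\alpha_n=\infty$. Hence $G_n\to0$, and $x_n$ converges to the zero $p$ of $G$. By (3.1) and (3.4), $Tp=Up=p$. If $Tx=x$, then (3.4) gives $\kappa G(x)\le0$, so $x=p$. □

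**Remark 3.1** Let $f\ge0=f(0)$ and $B=0$. Then $U=0$ and $\Delta(x,y)=F(y)$. Taking $z=0$ in (2.2) gives $F(\pi_f(x^*))\le\frac12\|x^*\|^2$. So (3.4) holds with $L=\kappa=0$ whenever
$$\|Jx-Ax\|^2\le\|x\|^2+2f(x).$$
In particular, Theorem 3.1(a) contains [4, Proposition 3.4].

**Remark 3.2** In a Hilbert space, let $B$ be monotone and $L$-Lipschitz, and let $Up=p$. Suppose that $e=x-Ax+Bx$ satisfies
$$\|e\|\le s\|x-p\|\quad\forall x\in\operatorname{dom}f,\qquad\text{where } 0\le s\le\frac1{1+2L}.$$
Then $\|Tx-Ux\|\le\|e\|$, and (2.2) gives $\Delta(x,Tx)\le\frac12\|e\|^2$. Also $G(x)\ge\Delta(p,x)\ge\frac12\|x-p\|^2$ and $G(x)\ge\frac12\|x-Ux\|^2$. Hence (3.4) holds with $\kappa=(1+s)(1-s-2Ls)$. The iteration uses neither $B$ nor $p$.

We now take $B=A-J$ and drop the Lipschitz condition. The next lemma is a quantitative form of a classical Minty-type computation. It says that a continuous monotone operator is almost affine on a segment along which its monotonicity inequality is almost an equality.

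**Lemma 3.1** *Let $S:X\to X^*$ be monotone, $\lambda\in[0,1]$, $z=(1-\lambda)x+\lambda x'$ and $s>0$. Then*
$$\|Sz-(1-\lambda)Sx-\lambda Sx'\|\le\frac\lambda s\langle Sx'-Sx,x'-x\rangle+\sup_{\|w\|=s}\|S(z+w)-Sz\|.$$

*Proof* Add the monotonicity inequalities for the pairs $(z+w,x)$ and $(z+w,x')$ with weights $1-\lambda$ and $\lambda$. The result is
$$\langle(1-\lambda)Sx+\lambda Sx'-S(z+w),w\rangle\le\lambda(1-\lambda)\langle Sx'-Sx,x'-x\rangle.$$
Add $\langle S(z+w)-Sz,w\rangle$ to both sides and take the supremum over $\|w\|=s$. □

Our regularity assumption is
$$\|Bx-By\|\le L\big(\|x-y\|^\nu+\|x-y\|\big),\qquad\forall x,y\in X.\tag{3.6}$$
If this holds for some $\nu\le1$, it holds for every smaller positive exponent with constant $2L$. To treat all exponents above $(q-1)/(q+1)$, we may therefore assume that
$$\frac{q-1}{q+1}<\nu<\frac{q-1}{q},\qquad\text{and put}\quad\gamma=\frac{(q+1)\nu-(q-1)}{q-1-\nu}\in(0,1).\tag{3.7}$$

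**Lemma 3.2** *Let $X$ be $q$-uniformly convex, and let $B=A-J$ satisfy* (M), (3.6) *and* (3.7). *Consider* (1.2) *with $0<\alpha_k\le1/4$. Fix $m$, and for $n\le m$ put*
$$\theta_n=1-\prod_{k=n}^{m-1}(1-\alpha_k),\qquad\tau_n=\frac{\theta_n}{1-\theta_n}.$$
*Suppose that $\frac12\le\tau_\ell\le1$, and that $\|x_k\|,\|Tx_k\|\le R$ for $\ell\le k\le m$, where $R\ge1$. Let $\bar\alpha=\max_{\ell\le k<m}\alpha_k$. Then there is $n$ with $\ell\le n<m$ such that*
$$G(x_m)\le(1-\mu\theta_n)G(x_n)+CR^2\theta_n\bar\alpha^\gamma,\tag{3.8}$$
*where $C$ depends only on $X,q,L,\nu,\mu$.*

*Proof* Replacing $f$ and $B$ by $R^{-2}f(R\,\cdot)$ and $R^{-1}B(R\,\cdot)$ preserves (M) and (3.6). It divides the iterates by $R$ and the gaps by $R^2$. So assume $R=1$. All constants below depend only on $X,q,L,\nu,\mu$.

*Step 1: a block of steps acts as one step.* Put $r=1/(q-1)$, $y_k=Tx_k$, $G_k=G(x_k)$ and $S=B+(1-\mu)J$. For $\ell\le n<m$ define
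$$a_n=\max_{n\le k\le m}\|Bx_k-Bx_m\|\le4L,\qquad Q_n=\langle Sx_m-Sx_n,x_m-x_n\rangle\ge0.$$
By (1.2), there is a convex combination $\bar y_n$ of $y_n,\dots,y_{m-1}$ such that
$$x_m=(1-\theta_n)x_n+\theta_n\bar y_n,\qquad\text{that is,}\quad x_n=x_m+\tau_n(x_m-\bar y_n).\tag{3.9}$$
By (2.3) and Lemma 2.2,
$$\|y_k-y_m\|\le Ca_n^r,\qquad\|\bar y_k-y_m\|\le Ca_n^r\qquad(n\le k<m).\tag{3.10}$$
For these $k$,
$$\Delta(x_n,y_k)+\Delta(x_k,y_n)=\langle Bx_n-Bx_k,y_k-y_n\rangle\le Ca_n^{1+r}.$$
Since $\Delta\ge0$ and $\Delta(x_n,\cdot)$ is convex, $\Delta(x_n,\bar y_n)\le Ca_n^{1+r}$.

Apply (3.2) with $x=x_n$, $y=\bar y_n$ and $\alpha=\theta_n$. We claim that
$$G_m\le(1-\mu\theta_n)G_n+C_1a_n^{1+r}-Q_n/\tau_n.\tag{3.11}$$
For $\mu=1$ this is immediate. In a Hilbert space, the third and fourth terms on the right of (3.2) add up to
$$-Q_n/\tau_n+(\tfrac12-\mu)\theta_n(1-\theta_n)\|\bar y_n-x_n\|^2.$$
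If $\mu\ge\frac12$, the second summand is nonpositive. Otherwise, (3.1) gives
$$\tfrac12\|\bar y_n-x_n\|^2\le(1+\mu)G_n+(1+\mu^{-1})\Delta(x_n,\bar y_n).$$
As $(1-2\mu)(1+\mu)\le1-\mu$, that summand is at most $(1-\mu)\theta_nG_n+Ca_n^{1+r}$. This proves (3.11).

If $Q_n\ge C_1\tau_na_n^{1+r}$ for some $n$, then (3.8) follows. So assume that
$$Q_n<C_1\tau_na_n^{1+r}\qquad(\ell\le n<m).\tag{3.12}$$
In particular, every $a_n$ is positive.

*Step 2: decay of the oscillation.* Let $\ell\le n<k<m$, and put
$$\lambda=\tau_k/\tau_n,\qquad z=(1-\lambda)x_m+\lambda x_n,\qquad s=\tau_na_n^r.$$
By (3.9) and (3.10), $\|x_k-z\|=\tau_k\|\bar y_n-\bar y_k\|\le Cs$.

Apply Lemma 3.1 to $S$ with endpoints $x_m,x_n$. Its left side is unchanged when $S$ is replaced by $B$, because $S-B$ is linear. Since $s$ is bounded, (3.6) and (3.12) give
$$\|Bx_k-Bx_m\|\le\lambda a_n+\lambda Q_n/s+Cs^\nu\le C_2(\lambda a_n+s^\nu).$$
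The right side decreases as $k$ increases. Hence
$$a_k\le C_2\big(\lambda a_n+(\tau_na_n^r)^\nu\big).$$

Put $\beta=\nu/(1-r\nu)$. By (3.7), we have $r\nu<1$, $\beta<1$ and $\beta(1+r)=1+\gamma$. In terms of $b_n=a_n/\tau_n^\beta$, the last inequality reads
$$b_k\le C_2\big(\lambda^{1-\beta}b_n+\lambda^{-\beta}b_n^{r\nu}\big).$$
Fix $\lambda_0\in(0,1)$ with $C_2\lambda_0^{1-\beta}\le\frac12$. Then
$$b_k\le\tfrac12b_n+C_3b_n^{r\nu}\qquad\text{whenever }\ \lambda_0/2\le\tau_k/\tau_n\le\lambda_0.\tag{3.13}$$

*Step 3: choice of the block.* Choose $C_4\ge8L$ with $C_3C_4^{r\nu}\le C_4/2$. Then $b_\ell\le C_4$, and (3.13) carries the bound $b_n\le C_4$ over to $b_k$.

The numbers $\tau_k$ decrease to $\tau_m=0$, with
$$\tau_k-\tau_{k+1}=\alpha_k(1+\tau_k)\le2\bar\alpha.$$
So if $\tau_n\ge4\bar\alpha/\lambda_0$, there is an index $k$ with $n<k<m$ to which (3.13) applies. Starting at $\ell$ and repeating this choice, we reach $n<m$ with $b_n\le C_4$ and $\tau_n<4\bar\alpha/\lambda_0$. Since $\tau_n\le2\theta_n$,
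$$a_n^{1+r}\le C\tau_n^{1+\gamma}\le C'\theta_n\bar\alpha^\gamma.$$
Now (3.11) gives (3.8). □

The passage through the scales in Steps 2 and 3 is in the spirit of Campanato's iteration in regularity theory.

**Theorem 3.2** *Let $X$ be smooth and $q$-uniformly convex. Suppose that $A-\mu J$ is monotone, where either $\mu=1$, or $X$ is a Hilbert space and $0<\mu\le1$. Suppose that $B=A-J$ satisfies* (3.6), *with $\nu$ and $\gamma$ as in* (3.7). *Then* (1.1) *has a unique solution $p$, and the sequence* (1.2) *has the following properties.*

(a) *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to p$.*

(b) *If, in addition, $\{\alpha_n\}$ is nonincreasing and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\le\mu/2$ for large $n$, then $\|x_n-p\|^q=O(\alpha_n^\gamma)$.*

(c) *If $\|x\|\le R$ on $\operatorname{dom}f$ and $\alpha_n\equiv\alpha\in(0,1/4]$, then $\limsup\|x_n-p\|^q\le C\alpha^\gamma$, where $C$ depends only on $X,q,L,\nu,\mu,R$.*

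*Proof* (a) After deleting the zero steps and finitely many initial ones, we may assume $0<\alpha_k\le1/4$. Put $P_m=\prod_{k<m}(1-\alpha_k)$, so that $P_m\to0$.

For each $m$, let $\ell=\ell(m)$ be the least index with $\tau_\ell\le1$. Since $1+\tau_n=P_n/P_m$, we have $\ell(m)\to\infty$. For large $m$,
$$1+\tau_\ell=(1-\alpha_{\ell-1})(1+\tau_{\ell-1})>3/2.$$
So Lemma 3.2 applies, and the corresponding maxima $\bar\alpha_m$ tend to zero. By Proposition 3.1(ii), we may take $R^2=C_0(1+\max_{k\le m}G_k)$.

If $m$ is large and $G_m=\max_{k\le m}G_k$, then (3.8) gives
$$G_m\le(1-\mu\theta_n)G_m+\tfrac12\mu\theta_n(1+G_m),$$
whence $G_m\le1$. Thus $\{G_m\}$ is bounded. Consequently, for every large $m$ there is $n\in[\ell(m),m)$ such that
$$G_m\le(1-\mu\theta)G_n+C\theta\bar\alpha_m^\gamma,\qquad\theta=1-P_m/P_n\in(0,\tfrac12].\tag{3.14}$$

Note that $1-\mu\theta\le e^{-\mu\theta}\le(1-\theta)^{\mu/2}$. Given $\varepsilon>0$, we have $C\bar\alpha_m^\gamma\le\mu\varepsilon$ for large $m$, and then
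$$(G_m-\varepsilon)_+P_m^{-\mu/2}\le(G_n-\varepsilon)_+P_n^{-\mu/2}.$$
By induction the left side is bounded in $m$, so $\limsup G_m\le\varepsilon$. Hence $G_m\to0$. The zeros of $G$ are the solutions of (1.1), so Proposition 3.1(iii) gives existence, uniqueness and convergence.

(b) For large $k$ we have $\alpha_k/\alpha_{k+1}\le1+\mu\alpha_k/2\le(1-\alpha_k)^{-\mu/2}$. So in (3.14), for large $m$,
$$\bar\alpha_m\le2\alpha_m,\qquad\alpha_n\le\frac{\alpha_m}{1-\mu\theta}.$$
If $G_n\le K\alpha_n^\gamma$ and $K(1-\gamma)\mu\ge2C$, it follows that
$$G_m\le\alpha_m^\gamma\big(K(1-\mu\theta)^{1-\gamma}+2C\theta\big)\le K\alpha_m^\gamma.$$
Choose $K$ large enough to cover the initial indices as well. Induction and Proposition 3.1(iii) prove (b).

(c) Lemma 3.2 gives (3.14) directly, with $\bar\alpha_m=\alpha$ and a constant of the stated kind. Repeat the last argument of (a) with $\varepsilon=C\alpha^\gamma/\mu$, and use Proposition 3.1(iii). □

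The next result shows that both exponents are exact. It uses a lacunary curve of Weierstrass type. The function $f$ is built from prescribed subgradients, as in Rockafellar's construction [16].

**Theorem 3.3** *Let $X=\ell_q$, $2\le q<\infty$.*

(a) *Let $\{\alpha_n\}\subset(0,\frac12]$ be nonincreasing with limit zero. There are $f$, $A$ and $x_0$ with the following properties:*

* *$\operatorname{dom}f$ is compact and $f\ge0=f(0)$;*
* *$A-J$ is monotone and Hölder continuous on $X$ with exponent $(q-1)/(q+1)$;*
* *the unique solution of* (1.1) *is $0$, but no subsequence of* (1.2) *converges to it, even weakly.*

(b) *Let $\nu,\gamma$ be as in* (3.7). *There are $c,L,R>0$ with the following property. For each $\alpha\in(0,\frac1{32}]$ there are $f$, $A$ and $x_0$ that satisfy the hypotheses of Theorem* 3.2(c) *with $\mu=1$ and for which $\limsup\|x_n-p\|^q\ge c\alpha^\gamma$.*

*Proof* Put $q'=q/(q-1)$ and $\nu_*=(q-1)/(q+1)$. In Steps 1–4, $\{\alpha_n\}\subset(0,\frac12]$ is any nonincreasing sequence, and constants depend only on $q$.

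Write $\ell_q=Y\oplus_qZ$, where $Z=\ell_q$ has unit vectors $e_0,e_1,\dots$. Group the coordinates of $Y=\ell_q$ in pairs indexed by $k\in\{16,32,64,\dots\}$. All sums over $k$ run over this set, so $\sum1/k=1/8$. Identify each pair with a complex number, with pairing $\operatorname{Re}(\bar uy)$.

*Step 1: the operators.* Let $\chi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. On $\mathbb C$ put
$$\phi(z)=-i\chi(|z|)z+K_0(1-1/|z|)_+\frac z{|z|},\qquad\phi(0)=0.$$
The Jacobian of the first term is bounded, and it is skew outside the annulus $2\le|z|\le3$. The second term is the gradient of a convex function whose Hessian is at least $K_0/9$ on that annulus. So for large $K_0$, the map $\phi$ is monotone, bounded and Lipschitz, and $\phi(z)=-iz$ for $|z|\le1$.

Define monotone operators on $Y$ and $Z$, both vanishing at $0$, by
$$(B_Yy)_k=k^{-1/q'}\phi(k^{1+1/q}y_k),\qquad B_Zz=\|z\|^{\nu_*-1}Jz.$$
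Let $t=\|y-y'\|$. Splitting the following sum at $k=t^{-q/(q+1)}$ gives
$$\|B_Yy-B_Yy'\|^{q'}\le C\sum_k k^{-1}\min\{1,(k^{1+1/q}t)^{q'}\}\le C't^{q/(q+1)}.$$
Thus $B_Y$ is $\nu_*$-Hölder.

The operator $B_Z$ is the gradient of $\|z\|^{1+\nu_*}/(1+\nu_*)$. It is positively homogeneous of degree $\nu_*$. It is Lipschitz on the unit sphere, because $J$ is Lipschitz on $\ell_q$ for $q\ge2$. Hence it is also $\nu_*$-Hölder.

*Step 2: a periodic curve.* Define continuous curves in $Y$, of period $\pi/8$, by
$$\xi(t)_k=k^{-1-1/q}e^{ikt},\qquad\eta(t)_k=(1+ik)\xi(t)_k.$$
Then $\xi'=\eta-\xi$. Direct computation gives
$$\langle B_Y\xi(s),\eta(t)\rangle=-\tfrac18+E(t-s),\tag{3.15}$$
where
$$E(t)=W(t)-\sum_k\frac{\sin kt}{k^2},\qquad W(t)=\sum_k\frac{1-\cos kt}{k}.$$

Let $\delta=\delta(t)=\operatorname{dist}(t,\frac\pi8\mathbb Z)$. If $\delta>0$, some $k$ satisfies $\pi/2<k\delta\le\pi$, so $W\ge\delta/\pi$. Also $W\le\sum_k\min\{k\delta^2/2,2/k\}\le C\delta$. The sine series is at most $\delta/8\le W/2$ in absolute value. Therefore
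$$\frac{\delta}{2\pi}\le\frac W2\le E\le C\delta.\tag{3.16}$$
With $N(y)^2=\sum_kk^{-1+2/q}|y_k|^2$, we also have
$$N(\eta(t)-\eta(s))^2\le4W(t-s)\le8E(t-s).\tag{3.17}$$

*Step 3: the discrete orbit.* Put $t_0=0$ and $t_{n+1}=t_n-\log(1-\alpha_n)$, so that $\alpha_n\le t_{n+1}-t_n\le2\alpha_n$. Let $\sigma_n$ be the probability measure $\alpha_n^{-1}e^{t-t_{n+1}}dt$ on $[t_n,t_{n+1}]$. Define
$$s_n=\alpha_n^{1+1/q},\qquad\eta_n=\int\eta\,d\sigma_n,\qquad\zeta_n=\frac{s_{n+1}e_{n+1}-(1-\alpha_n)s_ne_n}{\alpha_n},$$
$$x_n=(\xi(t_n),s_ne_n),\qquad y_n=(\eta_n,\zeta_n).$$
These sequences are bounded, $\|\zeta_n\|^q\le2\alpha_n$, and
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n.\tag{3.18}$$

Put $E_{nm}=\int E(t-t_n)\,d\sigma_m(t)$. The density of $\sigma_m$ is at least $1/(2\alpha_m)$, and $\int_I\delta\ge c|I|^2$ for every interval $I$ of length at most $1$. So (3.16) gives
$$E_{nn}\le C_5\alpha_n,\qquad E_{nm}\ge c\alpha_m.\tag{3.19}$$
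Moreover,
$$\langle B_Z(s_ne_n),\zeta_n\rangle=-(1-\alpha_n)\alpha_n\le-\alpha_n/2,$$
while $\langle B_Z(s_ne_n),\zeta_m\rangle\ge0$ for $m\ne n$. Let $\Lambda=2C_5+2$ and $B_0(y,z)=(B_Yy,\Lambda B_Zz)$. By (3.15),
$$\langle B_0x_n,y_n\rangle\le-\tfrac18,\qquad\langle B_0x_n,y_m-y_n\rangle\ge E_{nm}+\alpha_n\quad(m\ne n).\tag{3.20}$$

Let $D_q$ be defined like $D$, with $\frac1q\|\cdot\|^q$ and its gradient in place of $h$ and $J$. Since $h$ is a concave function of $\frac1q\|\cdot\|^q$,
$$D(y',y)\le\|y\|^{2-q}D_q(y',y)\qquad(y\ne0).\tag{3.21}$$
Taylor's formula in each real coordinate gives
$$D_q(y',y)\le C\sum_j\max\{|y_j|,|y'_j|\}^{q-2}|y_j-y'_j|^2.$$
The $k$th pair of each $\eta_n$ has modulus at most $2k^{-1/q}$. Hence
$$D_q(y_m,y_n)\le C\big(N(\eta_m-\eta_n)^2+\alpha_m+\alpha_n\big).$$
By (3.17) and Jensen's inequality, $N(\eta_m-\eta(t_n))^2\le8E_{nm}$ for all $m,n$. Thus $N(\eta_m-\eta_n)^2\le16(E_{nm}+E_{nn})$, and (3.19) yields a constant $M_0$ with
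$$D_q(y_m,y_n)\le M_0(E_{nm}+\alpha_n).\tag{3.22}$$

*Step 4: construction of $f$.* Suppose that bounded sequences $\{x_n\},\{y_n\}$ satisfy (3.18), that $B$ is an operator with $\{Bx_n\}$ bounded, and that
$$D(y_m,y_n)\le\langle Bx_n,y_m-y_n\rangle\qquad\text{for all }m,n.\tag{3.23}$$
Let $\Gamma=\sup_nh(y_n)$, and let $K$ be the closed convex hull of $\{0,x_0,y_0,y_1,\dots\}$. With $I_K$ its indicator function, put
$$l_n(z)=\Gamma-h(y_n)-\langle Bx_n+Jy_n,z-y_n\rangle,\qquad f=\max\{0,\sup_nl_n\}+I_K.$$
Then $f$ is convex and lower semicontinuous, and $\operatorname{dom}f=K$.

Inequality (3.23) says that $l_n(y_m)\le l_m(y_m)$. Also $l_m(y_m)\ge0$. Hence $f(y_n)=l_n(y_n)$, and so $-Bx_n-Jy_n\in\partial f(y_n)$. This means $y_n=\pi_f(-Bx_n)$. Therefore $\{x_n\}$ is the sequence (1.2) for $A=J+B$.

*Step 5: proof of* (a). Since $\{B_0x_n\}$ is bounded, (3.20) implies $\inf_n\|y_n\|>0$. By (3.20)–(3.22), the operator $B=MB_0$ satisfies (3.23) for large $M$. Take also $M\ge16\Gamma$. Then
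$$l_n(0)=\Gamma+h(y_n)+\langle Bx_n,y_n\rangle\le2\Gamma-M/8\le0,$$
so $f\ge0=f(0)$.

The points $\eta_n$ lie in the closed convex hull of a compact curve, and $\zeta_n\to0$. Hence $K$ is compact by Mazur's theorem. Since $A0=0$, the origin solves (1.1). It is the only solution because $A$ is strictly monotone. The first coordinate pair of $x_n$ has constant nonzero modulus, so no subsequence converges weakly to $0$.

*Step 6: proof of* (b). Take $\alpha_n\equiv\alpha$, and put $\omega=((q+1)\nu-(q-1))/q>0$. Constants may now depend on $\nu$ as well.

Let $\tilde B_Y$ be $B_Y$ with the components $k>1/\alpha$ set to zero. Since $\phi$ is $\nu$-Hölder, the $k$th component of $B_Y$ has $\nu$-Hölder constant $O(k^\omega)$. So $\tilde B_Y$ has $\nu$-Hölder constant $O(\alpha^{-\omega})$. The same holds for
$$\tilde B_Zz=\alpha^{-\omega}\|z\|^{\nu-1}Jz,$$
which agrees with $B_Z$ at the points $s_ne_n$.

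The truncation changes (3.15) by at most $\sum_{k>1/\alpha}2/k\le4\alpha$. Hence the monotone operator $\tilde B_0=(\tilde B_Y,(\Lambda+16)\tilde B_Z)$ still satisfies the second inequality of (3.20).

Let $\varepsilon=\alpha^{\gamma/q}$, so that $\varepsilon^{q-1-\nu}=\alpha^\omega$. In $\mathbb R\oplus_q\ell_q\cong\ell_q$ put
$$\tilde x_n=(1,\varepsilon x_n),\qquad\tilde y_n=(1,\varepsilon y_n),\qquad B(t,x)=\big(0,M_0\varepsilon^{q-1}\tilde B_0(x/\varepsilon)\big).$$
The operator $B$ is monotone, and its $\nu$-Hölder constant is bounded independently of $\alpha$. Since $\|\tilde y_n\|\ge1$, (3.21) and (3.22) give
$$D(\tilde y_m,\tilde y_n)\le\varepsilon^qD_q(y_m,y_n)\le\langle B\tilde x_n,\tilde y_m-\tilde y_n\rangle.$$
Step 4 provides $f$, with domain bounded independently of $\alpha$, for which $\{\tilde x_n\}$ is the sequence (1.2).

The pair $k=16$ of $\tilde x_n$ moves on a circle of radius $16^{-1-1/q}\varepsilon$, turning by a fixed angle in $(0,1]$ at each step. Hence $\limsup\|\tilde x_n-p\|^q\ge c\varepsilon^q=c\alpha^\gamma$ for every point $p$. □

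## 4 Application

Let $H_1,H_2$ be Hilbert spaces, and let $f_i$ be a proper, convex and lower semicontinuous function on $H_i$. For a differentiable function $\Phi:H_1\times H_2\to\mathbb R$, consider the saddle point problem
$$\min_{u\in H_1}\max_{v\in H_2}\ f_1(u)+\Phi(u,v)-f_2(v).\tag{S}$$
For $H_2=\{0\}$, this is the composite minimization problem of [4, Section 4] in a Hilbert space.

**Proposition 4.1** *Let $\Phi$ be $\mu$-strongly convex in $u$ and $\mu$-strongly concave in $v$, where $0<\mu\le1$. Suppose that $\nabla\Phi$ satisfies* (3.6) *with $1/3<\nu<1/2$. Starting in $\operatorname{dom}f_1\times\operatorname{dom}f_2$, define*
$$\begin{aligned}u_{n+1}&=(1-\alpha_n)u_n+\alpha_n\operatorname{prox}_{f_1}\big(u_n-\nabla_u\Phi(u_n,v_n)\big),\\v_{n+1}&=(1-\alpha_n)v_n+\alpha_n\operatorname{prox}_{f_2}\big(v_n+\nabla_v\Phi(u_n,v_n)\big),\end{aligned}$$
*where $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $(u_n,v_n)$ converges in norm to the unique saddle point $(\bar u,\bar v)$ of* (S). *For $\alpha_n=2/(\mu n+2)$,*
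$$\|u_n-\bar u\|^2+\|v_n-\bar v\|^2=O\big(n^{-(3\nu-1)/(1-\nu)}\big).$$

*Proof* On $H_1\times H_2$ take $f(u,v)=f_1(u)+f_2(v)$ and $A=(\nabla_u\Phi,-\nabla_v\Phi)$. The saddle points are the solutions of (1.1), and the scheme is (1.2). The function $\Phi-\frac\mu2\|u\|^2+\frac\mu2\|v\|^2$ is convex–concave, so $A-\mu I$ is monotone. Also $A-I$ satisfies (3.6) with constant $L+1$. Apply Theorem 3.2 with $q=2$. □

The steps depend on neither the Hölder exponent nor the Hölder constant. If $\nabla\Phi$ satisfies (3.6) with $1/2\le\nu\le1$, the same steps give the rate $O(n^{-s})$ for every $s<1$.

## 5 Concluding remark

Guan's condition (1.3) is a special case of a comparison with a monotone operator, and a strict comparison makes compactness unnecessary. When $A-J$ is monotone, the critical Hölder exponent for (1.2) with vanishing nonsummable steps is $(q-1)/(q+1)$ in the class of smooth $q$-uniformly convex spaces. In particular, if $A$ is merely continuous, the second condition in (1.3) cannot be replaced even by strong monotonicity.

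The examples in Theorem 3.3 are infinite-dimensional, and their function $f$ depends on the steps. We have not determined the critical exponent in a fixed finite dimension, or for the subclass (S).
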